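# GRAFT: Exactly Distribution-Preserving Watermarking of Random Payloads under Key Reuse, at Order-Optimal Quadratic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free multi-bit watermarks such as PIVOT preserve the text distribution exactly by drawing a fresh secret seed for every document. We determine the cost of exact preservation when one key serves all documents and each document carries an independent uniform $L$-bit payload. Our scheme, GRAFT, preserves every language model under every realized key, even a public one. If all next-token probabilities are at most $1-\Delta$, with $\Delta\le1/2$, it recovers the payload from unedited text with error $\varepsilon$. It needs $O((L+\log(1/\varepsilon))/\Delta)$ output tokens and $O(L^2/(\Delta\varepsilon))$ expected extra model calls.

This cost is minimax optimal up to an absolute constant among stateless encoders with autoregressive model access and model-free decoders. The lower bound holds at every text length, for at least three tokens, when $\varepsilon$ is small, or when $\varepsilon\le1/2$ and $L$ is large. At fixed error, the payload therefore grows only as the square root of the extra computation. For message-conditional preservation with $L+s$ fresh secret bits, error $1/4$, and $s\ge1$ small relative to $L$, we show that the optimal total number of calls is $L^2/(\Delta s)$ up to a logarithmic factor.

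## 1 Introduction

A multi-bit watermark links generated text to a user or a generation event. It should leave the text distribution unchanged, and it should be readable without the model or the prompt. PIVOT (Zhang et al. 2026) meets both requirements for one document. As its authors explain, the guarantee averages over a fresh secret seed and does not hold conditionally on a realized key. A deployed system, however, generates many documents, and its verifier usually does not know which seed belongs to which text.

Existing alternatives relax one of the requirements. With fresh side information, the payload can grow linearly in the text length (Gilani et al. 2026), but repeated keys distort the joint law of the outputs (Wu et al. 2024). Cryptographic schemes allow key reuse and give computational indistinguishability (Christ, Gunn, and Zamir 2024; Zamir 2024). Perfectly secure steganography embeds a uniform payload exactly (Cachin 1998; Schroeder de Witt et al. 2023), but these decoders use the cover distribution. Rejection sampling against a hash (Hopper, Langford, and von Ahn 2002) has a model-free decoder, but its stateless form is only approximately preserving.

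The closest lower bound we know is due to Dedić et al. (2008): a black-box encoder needs on the order of $2^w$ samples per symbol to embed $w$ bits per symbol. At bounded rate this is linear in the payload. It leaves open whether exactness, key reuse, and model-free decoding can be combined at constant overhead.

We show that the three can be combined, and that the necessary overhead is quadratic in the payload. Recovery and cost are measured over the $\Delta$-regular models used to analyze PIVOT. There are three contributions.

(i) We construct GRAFT, which embeds a uniform payload and preserves every model exactly under every key. It uses $O(L^2/(\Delta\varepsilon))$ extra calls.

(ii) We prove a matching lower bound for all stateless encoders and model-free decoders, for small error or long payloads. In particular, at any fixed error below one, $O(T)$ calls carry only $O(\sqrt T)$ bits.

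(iii) For PIVOT's message-conditional guarantee, we determine the trade-off between fresh secret bits and model calls up to a logarithm, when the seed is not much longer than the payload.

Several ingredients have precedents. We recall the device of drawing a bundle of candidates and matching their hashes to a uniform input from Vaikuntanathan and Zamir (2026). Our multiscale matching is in the spirit of Ajtai, Komlós, and Tusnády (1984) and Holroyd and Peres (2005). The lower bound uses slightly biased sources (Santha and Vazirani 1986), and the fact that small local biases can change a small probability by a power (Azar et al. 1996). All proofs are in the supplementary material below.

## 2 Methodology

### 2.1 Problem setup

Let $\mathcal V$ be a vocabulary of size $V$. A *model* $Q$ assigns a next-token distribution $P_h$ to each history $h$ of length less than $T$. The prompt is part of the model, and $Q(w)$ is the probability of $w\in\mathcal V^T$. A payload is $r\in\{0,1\}^L$, with $L\ge1$ and $m=2^L$. Logarithms are natural unless marked otherwise.

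A *scheme* consists of a random key, an encoder, and a decoder. The encoder receives the key and the payload, uses private coins, and outputs a text $W$. It keeps no state between documents. The decoder maps the key and the text to a payload or to "no watermark". Any decoder coins are included in the key.

The encoder learns about $Q$ only through *calls*. A call at $h$ returns all of $P_h$, and is allowed once all proper prefixes of $h$ have been called. This corresponds to processing one token with a cached context. Let $N$ be the number of distinct histories called. Let $D$ count the *extra* calls, those at histories that are not prefixes of $W$. Then $N\le T+D$, and token-by-token samplers such as PIVOT have $D=0$.

**Definition 1 (Reusable scheme).** A scheme is *reusable* if, for every $Q$, two runs with the same key and independent uniform payloads produce independent texts of law $Q$.

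**Definition 2 (Seeded scheme).** In a *seeded scheme with excess $s$*, the encoder and decoder also share a fresh uniform seed of $L+s$ bits for each document. For every $Q$ and every fixed payload, two runs with the same key and independent seeds must produce independent texts of law $Q$.

Definition 2 is message-conditional preservation, allowing a long-term key of any length. A reusable scheme yields a seeded scheme with $s=0$: embed the XOR of the payload and the seed.

Write $\zeta$ for the key together with the seed, if there is one.

**Proposition 1 (Consequence of reuse).** *For every seeded scheme and every $Q$, almost surely in $\zeta$,*
$$
\Pr\{W=w\mid\zeta,r\}\le 2^s m\,Q(w)\qquad\text{for all }w,r. \tag{1}
$$
*Reusable schemes satisfy (1) with $s=0$. Under (1), a uniform payload is recovered with probability at most $2^s$.*

Taking $s=-L$ shows that without a seed, preservation for fixed payloads permits no better than guessing. This is why Definition 1 uses random payloads.

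### 2.2 Encoding: matching payloads to a tree of samples

Fix $0<\Delta\le1/2$ and $0<\varepsilon<1$. Set
$$
n=\lceil3/\Delta\rceil,\qquad d=\lceil\log_2(2L/\varepsilon^2)\rceil,\qquad T_0=n(d+L),
$$
and suppose $T\ge T_0$. A *segment* is a stretch of $n$ tokens.

**Key and labels.** The key consists of independent uniform affine maps $g_1,\dots,g_L$ to $\mathbb F_2$, acting on fixed-length binary encodings of token strings. The *label* of a text is
$$
f(w)=\big(g_\ell(w_1,\dots,w_{n(d+\ell)})\big)_{\ell=1}^L .
$$

**Candidate tree.** Take a complete binary tree of depth $d+L$, with the empty text at its root. Each child extends its parent's text by a segment sampled independently from the model. Each leaf thus has a text and a label. Nodes at depth $d$ are *slots*. A node at depth $d-j$ has *height* $j$ and has $2^j$ slots in its subtree.

**Matching.** For each $r$ separately, match slots to leaves of label $r$ as follows. Process heights $0,1,\dots,d$ in order. At each node, pair the unmatched slots in its subtree with the unmatched label-$r$ leaves in its subtree, in lexicographic order, until one kind runs out.

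The tree is sampled only where needed. To *search* a node for $r$, generate its subtree, abandoning each branch as soon as one of its label bits disagrees with $r$. To *look up* a slot or a label-$r$ leaf, search its ancestors at heights $\lceil\log_2L\rceil,\lceil\log_2L\rceil+1,\dots$. Stop when the item is matched or the root has been searched.

**Algorithm 1 (GRAFT encoder for payload $r$).**

1. Draw a uniform slot and look it up for $r$.
2. If it is matched, select its partner leaf.
3. Otherwise, draw independent uniform leaves, looking up each for its own label. Select the first unmatched one.
4. Output the selected text, extended to length $T$ by ordinary sampling.

**Theorem 1 (Distribution preservation).** *For every model $Q$ and every value of the key, Algorithm 1 with a uniform payload outputs a text of law exactly $Q$. Hence any number of documents with fresh independent uniform payloads have the same joint law as ordinary generations, even if the prompts depend on the key and on earlier documents.*

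The theorem needs no entropy assumption. The encoder uses only samples from the model.

### 2.3 Decoding: reading the label

The decoder returns $f(W)$. Under key reuse, the payload can serve as a serial number. If $M$ uniform serial numbers have been issued, a text independent of them decodes to one of them with probability at most $M2^{-L}$.

In the seeded form, fixing $\lceil\log_2(1/\alpha)\rceil$ payload bits to zero gives false-alarm probability at most $\alpha$ for every text independent of the seed.

## 3 Statistical Framework

### 3.1 Finite-Sample Recovery Guarantees

**Assumption 1 ($\Delta$-regular models).** For every history $h$, $\max_vP_h(v)\le1-\Delta$.

Let $\bar\beta$ be the supremum, over regular models, of the probability that a uniform payload is not recovered completely. Define $\bar D$ and $\bar N$ as the corresponding suprema of $\mathbb ED$ and $\mathbb EN$. Here the model is fixed before the key is drawn.

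**Theorem 2 (Recovery and cost of GRAFT).** *Let $T\ge T_0$. For every regular model and every fixed payload $r$,*
$$
\Pr\{f(W)\ne r\}\le\varepsilon,\qquad \mathbb ED\le\frac{1800L^2}{\Delta\varepsilon}.
$$

### 3.2 Minimax-Optimal Cost

Below, $c$ and $C$ denote positive absolute constants that may differ between statements.

**Theorem 3 (Minimax cost).** *Let $V\ge3$ and $0<\varepsilon\le1/2$. Suppose that $\varepsilon\le10^{-9}$ or that $L\ge C\log V/\Delta$. For every $T$, every reusable scheme with $\bar\beta\le\varepsilon$ satisfies*
$$
\bar D\ge\frac{cL^2}{\Delta\varepsilon}.
$$
*The same holds for seeded schemes with $s=0$. For $T\ge T_0$, the optimal cost in both classes is therefore $\Theta(L^2/(\Delta\varepsilon))$.*

The idea is as follows. The texts that decode to $r$ have probability about $2^{-L}$. Biasing the model by order $\varepsilon/L$ lowers this probability by a relative amount of order $\varepsilon$. By (1), the encoder must then fail more often. Responding to so small a bias takes order $L^2/\varepsilon$ observations, and we place the bias where almost all observations cost order $1/\Delta$ extra calls each.

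The next result allows any success probability and longer seeds.

**Theorem 4 (Square-root law).** *Let $V\ge3$, $0<p\le1$, $s\ge0$, and $\sigma=s+\log(32e/p^2)$. Suppose $L\ge3200\,\sigma\log V/\Delta$. For every $T$, every seeded scheme with excess $s$ and $\bar\beta\le1-p$ satisfies*
$$
1+\Delta\bar N\ge cp^3L^2/\sigma .
$$
*When $s=0$, seeded and reusable schemes with $\bar\beta\le1-p$ also satisfy*
$$
L+\Delta\bar D\ge cp^3L^2/\sigma .
$$

Fix $V\ge3$, $\Delta$, and an error level in $(0,1)$. By Theorems 2 and 4, the largest reusable payload is of order $\sqrt{\bar D}$ as $\bar D\to\infty$, however long the text may be. For reusable token-by-token samplers, the recovery probability tends to zero as $L\to\infty$.

### 3.3 Trading Secret Bits for Model Calls

**Theorem 5 (Seed–call trade-off).** *Let $V\ge3$ and $1\le s\le c\Delta L/\log V$. Let $N^\ast$ be the infimum of $\bar N$ over all text lengths and all seeded schemes with excess $s$ and $\bar\beta\le1/4$. Then*
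$$
\frac{cL^2}{\Delta s}\le N^\ast\le\frac{CL^2}{\Delta s}\log\frac{2L}{s}.
$$

By Proposition 1, the first $L$ secret bits are unavoidable. Further bits reduce the number of calls in nearly inverse proportion. The upper bound counts only model calls, and its outer code need not have an efficient decoder.

## 4 Conclusion

For uniform payloads, exact preservation is compatible with unlimited key reuse and model-free decoding. In the range of Theorem 3, its minimax cost over regular models is $\Theta(L^2/(\Delta\varepsilon))$ extra calls. The lower bounds concern exact preservation and do not apply to computational indistinguishability. The constants are not optimized, GRAFT is not robust to edits, and the logarithmic gap in Theorem 5 remains open.

# Supplementary Material

## A Proof of Proposition 1

This is the key-collision obstruction of Wu et al. (2024). For a reusable scheme, let $q(w)$ be the probability of $w$ given the key, under a uniform payload. Definition 1 gives $\mathbb Eq(w)=Q(w)$ and $\mathbb Eq(w)^2=Q(w)^2$. Hence $q(w)=Q(w)$ almost surely. Since $q(w)$ is an average of $m$ nonnegative terms, each term is at most $mQ(w)$.

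For a seeded scheme, fix $r$ and apply the same argument to the average over the $2^sm$ seeds. Finally, sum (1) over the texts decoded as $r$ and average over $r$. The decoding sets are disjoint, so the result is at most $2^s$. ∎

## B Analysis of GRAFT

We may regard the whole tree as sampled in advance.

**Proof of Theorem 1.** Condition on the key and the tree. There are $2^{d+L}$ pairs (slot, payload) and $2^{d+L}$ leaves. The matchings give a bijection between matched pairs and matched leaves. The unmatched pairs and unmatched leaves are therefore equally numerous, and Step 3 terminates almost surely whenever it is entered.

The encoder's pair is uniform, so each matched leaf is selected with probability $2^{-d-L}$. Step 3 divides the remaining probability equally among the unmatched leaves. The selected leaf is thus uniform and independent of the tree. The text at any fixed leaf is an ordinary sample, so $W\sim Q$.

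For several documents, apply this conditionally on the key, the earlier documents, and the current prompt. ∎

Fix $r$ and a node $u$ of height $j$. For $0\le\ell\le L$, let $Z_{u,\ell}$ count the nodes of its subtree at depth $d+\ell$ whose first $\ell$ label bits agree with $r$. Put $Z_u=Z_{u,L}$.

**Lemma 1.** *For a regular model, $\mathbb EZ_{u,\ell}=2^j$ and $\operatorname{Var}Z_{u,\ell}\le6L2^j$.*

*Proof.* Each of the $2^{j+\ell}$ nodes is counted with probability $2^{-\ell}$, which gives the mean.

Take two such nodes whose last common ancestor has depth $k$. Let $\Xi$ be the number of consecutive segments after that ancestor on which their texts agree. Every segment has conditional probability at most $(1-\Delta)^n\le1/8$. Hence $\Pr\{\Xi\ge i\}\le8^{-i}$ and $\mathbb E4^\Xi\le2$.

The two nodes have identical inputs to $\nu=(k+\Xi-d)_+$ of the hashes. On distinct inputs, hash values are independent. The covariance of their indicators is therefore $4^{-\ell}\mathbb E[2^\nu-1]$. Since $2^{y_+}-1\le\min\{2^y,4^y\}$, it is at most $2\cdot4^{-\ell}\min\{2^{k-d},4^{k-d}\}$.

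Each node has at most $2^{d+\ell-k}$ partners with a given $k$. Thus
$$
\operatorname{Var}Z_{u,\ell}\le2^{j+1}\Big(\ell+1+\sum_{k<d}2^{k-d}\Big)\le2^{j+1}(\ell+2)\le6L2^j.\qquad∎
$$

**Proof of Theorem 2.** After $u$ is processed, its subtree has $(2^j-Z_u)_+$ unmatched slots and $(Z_u-2^j)_+$ unmatched leaves of label $r$. Apply this at the root. The error probability is at most
$$
2^{-d}\,\mathbb E(2^d-Z_{\rm root})_+\le\tfrac12\sqrt{6L/2^d}\le\varepsilon .
$$

We count cost in segments. Charge a search at $u$ the number $A_u$ of segments it needs below $u$, including those already generated. Then
$$
A_u\le2^{j+1}+2\sum_{\ell<L}Z_{u,\ell}.
$$
These charges cover all extra calls. If Step 1 succeeds, the segments above the last searched node belong to the output. If it fails, the root has been searched, so all segments down to depth $d$ are charged. In Step 3, the path from a slot to a trial leaf is part of the search for that leaf's label.

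Let $j_0=\lceil\log_2L\rceil$. For $j\ge j_0$, Lemma 1 gives $\|Z_{u,\ell}\|_2\le3.5\cdot2^j$ and $\|A_u\|_2\le9L2^j$.

Consider the lookup of a uniform slot, or of a uniform leaf for its own label. Height $j+1$ is searched only if the item is unmatched at height $j$. In both cases, the expected charge at height $j+1$ is at most the average, over $r$ and nodes $u$ of height $j$, of
$$
2^{-j}\,\mathbb E\big[|Z_u-2^j|\,A_{{\rm parent}(u)}\big]\le18\sqrt6\,L^{3/2}2^{j/2}.
$$
This inequality is Cauchy–Schwarz. Since $2^d\le4L/\varepsilon^2$, the sum over $j_0\le j<d$ is at most $213L^2/\varepsilon$.

The first search has expected charge at most $18L^2$ for a slot. For a leaf it is at most $2^{-j_0}\|Z_u\|_2\|A_u\|_2\le63L^2$. The two lookups therefore cost at most $231L^2/\varepsilon$ and $276L^2/\varepsilon$, respectively.

Now let the payload be uniform, and condition on the key and the tree. Let $\upsilon$ be the fraction of unmatched leaves. Step 3 is entered with probability $\upsilon$. If $\upsilon>0$, Wald's identity shows that it then costs, in expectation, $1/\upsilon$ times the mean charge of one trial. Its overall contribution is thus at most that of one uniform leaf lookup.

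The expected total is at most $507L^2/\varepsilon$ segments, each costing at most $n\le3.5/\Delta$ calls. Finally, adding a fixed vector to all labels leaves the law of the key unchanged. The expected charge is therefore the same for every fixed payload. ∎

## C Tools for the Lower Bounds

### C.1 A family of priors

The priors below are supported on one finite set of regular models, which does not depend on $\zeta$ or $r$. For almost every $\zeta$, (1) holds on that whole set. Fix such a $\zeta$ and a payload $r$.

Let $S$ be the set of texts decoded as $r$, and assume it is nonempty. Let $\phi(h)$ be the fraction of length-$T$ completions of $h$ that lie in $S$. Writing $\mathbb E_v$ for the uniform average over tokens, we have $\mathbb E_v\phi(hv)=\phi(h)$. Put
$$
\phi_0=\phi(\emptyset),\qquad\Lambda=\log(1/\phi_0),\qquad z=m\phi_0,
$$
$$
\rho=1-\frac{\Delta V}{V-1},\qquad b=\Big\lfloor\frac1{2\Delta}\Big\rfloor .
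$$
Then $1/(4\Delta)\le b\le1/(2\Delta)$. Since $V\ge3$, also $\rho^b\ge1-b(1-\rho)\ge1/4$.

**Models and marks.** Each history $h$ carries a token $G_h$ and a bit $J_h$. Their collection $\omega$ defines a model $Q_\omega$ by
$$
P_h=\rho\,\delta_{G_h}+(1-\rho)\,\mathsf{Unif}(\mathcal V).
$$
The largest probability is $1-\Delta$, so $Q_\omega$ is regular.

The variables are drawn from the root downwards. The bit $J_h$ is Bernoulli$(\rho/(1-\Delta))$, independent of $G_h$ and of earlier variables. Call the edge $h\to hv$ *marked* if $v=G_h$ and $J_h=1$. For any law of $G_h$,
$$
\mathbb E[P_h(v);\text{ marked}]=\rho\Pr\{G_h=v\},\qquad
\mathbb E[P_h(v);\text{ unmarked}]=\frac{1-\rho}{V}. \tag{2}
$$

**Anchors and runs.** Divide the positions into blocks of length $b$; the last may be shorter. A *checkpoint* is a history whose length is a multiple of $b$ and less than $T$. A checkpoint $a$ with $\phi(a)>0$ is an *anchor* if it is empty or its last $b$ edges are marked.

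The *run* of an anchor $a$ consists of the histories of length less than $T$ reached from $a$ by $0,\dots,b-1$ marked edges. Each history has at most one marked outgoing edge. Runs are therefore disjoint paths, and each checkpoint $u$ has at most one anchor $a(u)$ exactly $b$ steps below it.

**The tilt.** Below an anchor $a$, write $\psi(h)=\sqrt{1+\phi(h)/\phi(a)}$. For $0\le\theta\le1/2$, the prior $\mu_\theta$ takes
$$
\Pr\{G_h=v\mid\text{earlier variables}\}\ \propto\ \psi(hv)^{-2\theta}
$$
when $h$ is in the run of $a$. Outside runs, $G_h$ is uniform. Write $\Pr_\theta$ and $\mathbb E_\theta$ for running the encoder on a model drawn from $\mu_\theta$, and put $p_\theta=\Pr_\theta\{W\in S\}$. By (1),
$$
p_\theta\le2^sm\,\mathbb E_\theta Q_\omega(S),\qquad p_0\le2^sz. \tag{3}
$$

For a checkpoint $a$ with $\phi(a)>0$, let $x=\phi(ay)/\phi(a)$, where $y$ fills the next block uniformly. Define
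$$
\gamma(a)=\min\{1,\mathbb E[x\log x]\},
$$
and set $\gamma=0$ on all other strings. Let $I$ be the sum of $\gamma(a)$ over the anchors that the encoder calls. We will use
$$
\mathbb E(\sqrt x-1)^2\le\mathbb E[x\log x]\qquad(x\ge0,\ \mathbb Ex=1), \tag{4}
$$
which follows from $x\log x\ge2x-2\sqrt x$.

### C.2 The tilt suppresses the payload

**Lemma 2.**

*(a) If $\Lambda\ge1/2$ and $\theta\Lambda\le1/256$, then $\mathbb E_\theta Q_\omega(S)\le\phi_0(1-\theta\Lambda/64)$.*

*(b) If $\theta\le\Delta/\log V$, then $\mathbb E_\theta Q_\omega(S)\le\phi_0e^{-\theta\Lambda/800}$.*

*Proof.* Under $\mathbb E^\ast$, let $X$ be uniform on $S$, and independently mark each position with probability $\rho$. Put $\xi_t=\phi(X_{\le t})/\phi(X_{<t})$. Then
$$
\sum_t\log\xi_t=\Lambda,\qquad\mathbb E^\ast[\xi_t^{-1}\mid X_{<t}]\le1,\qquad\mathbb E^\ast\log\xi_t\ge0. \tag{5}
$$
Let $\chi_t$ indicate that all positions from the start of the preceding block through $t$ are marked. In the first block, start from position 1. Then $\mathbb E^\ast\chi_t\ge\rho^{2b}\ge1/16$. Define $B=\sum_t\chi_t\log\xi_t$.

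Apply (2) successively along each $w\in S$, and sum over its patterns of marks. This gives $\mathbb E_\theta Q_\omega(S)=\phi_0\,\mathbb E^\ast F$. Here $F$ is the product, over $t$ with $\chi_t=1$, of the tilted density of $X_t$ relative to the uniform law.

Since $\mathbb E_v\psi(hv)^2=\psi(h)^2$, Jensen's inequality bounds that density by $(\psi(hv)/\psi(h))^{-2\theta}$. Within a block, the times with $\chi_t=1$ form an initial interval. The block's product therefore telescopes and is at most
$$
\Big(\frac{1+x'}2\Big)^{-\theta}\le(x')^{-\theta/2},\qquad x'=\prod_{t\text{ in the block}}\xi_t^{\chi_t}.
$$
Consequently,
$$
\mathbb E_\theta Q_\omega(S)\le\phi_0\,\mathbb E^\ast e^{-\theta B/2}. \tag{6}
$$

(a) By (5), $\mathbb E^\ast B\ge\Lambda/16$. Conditioning on the marks, (5) also gives $\mathbb E^\ast e^{-B}\le1$ and $\mathbb E^\ast e^{B-\Lambda}\le1$. Hence $B_-$ and $(B-\Lambda)_+$ are each stochastically dominated by a standard exponential variable. It follows that
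$$
\mathbb E^\ast[B^2e^{B_-/4}]\le\Lambda^2+2\Lambda+2+\tfrac{128}{27}\le32\Lambda^2 .
$$
Using $e^{-y}\le1-y+y^2e^{y_-}/2$, we obtain
$$
\mathbb E^\ast e^{-\theta B/2}\le1-\theta\Lambda/32+4\theta^2\Lambda^2\le1-\theta\Lambda/64 .
$$

(b) Put $\kappa=1/400$. Fix a block and condition on the text before it. Let $x\le V^b$ be the product of all its $\xi_t$, and let $x'$ be as above. We claim
$$
\mathbb E^\ast[x^{\kappa\theta}(x')^{-\theta}]\le1. \tag{7}
$$
Let $\mathbb E$ denote uniform filling of the block, so that $\mathbb Ex=1$. For $\lambda>-1$, Taylor's formula gives
$$
\mathbb E^\ast x^\lambda=\mathbb Ex^{1+\lambda}=1+\lambda(1+\lambda)R(\lambda),\qquad
R(\lambda)=\mathbb E\int_1^x(x-y)y^{\lambda-1}\,dy\ge0 .
$$
Write $R_-=R(-(1-\kappa)\theta)$. Since $y\le V^b$, we have $R(2\kappa\theta)\le V^{2b\theta}R_-\le eR_-$.

With probability at least $1/16$, independently of the text, every $\chi_t$ in the block equals one. Then $x'=x$, and the conditional mean in (7) is at most $1-\theta R_-/4$.

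For any other pattern of marks, use
$$
x^{\kappa\theta}(x')^{-\theta}\le\tfrac12x^{2\kappa\theta}+\tfrac12(x')^{-2\theta}.
$$
By (5) and Jensen's inequality, $\mathbb E^\ast(x')^{-2\theta}\le1$. The conditional mean is thus at most $1+2e\kappa\theta R_-$. Since $2e\kappa\le1/64$, (7) follows.

Blocks of the same parity use disjoint marks. By successive conditioning, the product of the variables in (7) has mean at most one over the odd blocks, and likewise over the even blocks. Cauchy–Schwarz gives $\mathbb E^\ast e^{\theta(\kappa\Lambda-B)/2}\le1$. Combine this with (6). ∎

### C.3 The encoder barely sees the tilt

Write $\operatorname{kl}$ for the relative entropy of Bernoulli laws.

**Lemma 3.** *Let $K,\eta>0$, and suppose $\mathbb E_0[I;\,W\in S]\le K$. There is an event $E\subseteq\{W\in S\}$ with $\Pr_0E\ge p_0-\eta$ and*
$$
\operatorname{kl}(\Pr\nolimits_0E,\Pr\nolimits_\theta E)\le4\theta^2K\Big(1+\frac{1-p_0}{\eta}\Big).
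$$

*Proof.* Let $h$ lie in a run, and put $y_v=\log(\psi(hv)/\psi(h))$. The relative entropy of the uniform law with respect to the tilted law at $h$ is
$$
\begin{aligned}
\log\mathbb E_ve^{-2\theta y_v}+2\theta\,\mathbb E_vy_v
&\le2\,\mathbb E_v[\cosh(2\theta y_v)-1]\\
&\le8\theta^2\,\mathbb E_v[\cosh y_v-1]\\
&=4\theta^2\,\mathbb E_v\frac{(\psi(hv)-\psi(h))^2}{\psi(hv)\psi(h)}\\
&\le8\theta^2\big(\psi(h)-\mathbb E_v\psi(hv)\big).
\end{aligned}
$$
The first step uses $\log t\le t-1$ and $y\le e^y-1$. The last uses $\psi\ge1$ and $\mathbb E_v\psi(hv)^2=\psi(h)^2$.

Under $\mu_0$, following the tokens $G_h$ from an anchor $a$ fills the next block uniformly, and the run is an initial part of this path. The bounds above are nonnegative and telescope in expectation along the path. The relative entropy of the whole run is therefore at most
$$
8\theta^2\big(\sqrt2-\mathbb E\sqrt{1+x}\big)\le4\theta^2\gamma(a).
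$$
Here we used $\sqrt{1+x}\ge\max\{1,(1+\sqrt x)/\sqrt2\}$ and (4).

Form a transcript containing the encoder's coins and $(G_h,J_h)$ for each called $h$. When an anchor is called, add the variables of its whole run. The revealed set is always closed under prefixes. Hence the transcript determines whether the next called history is an anchor, and each new variable has the conditional law specified by the prior.

Stop the transcript just before any call that would raise $I$ above $K/\eta$. By the chain rule, the relative entropy between its laws under $\mu_0$ and $\mu_\theta$ is at most
$$
4\theta^2\,\mathbb E_0\min\{I,K/\eta\}\le4\theta^2\big(K+(1-p_0)K/\eta\big).
$$
The event $E=\{W\in S,\ I\le K/\eta\}$ is determined by the stopped transcript. Markov's inequality gives $\Pr_0E\ge p_0-\eta$, and data processing finishes the proof. ∎

### C.4 Information costs calls

**Lemma 4.** *Always $I\le1+N/b$. If $s=0$, then*
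$$
\mathbb E_0[I;\,W\in S]\le1+4z\Lambda+\mathbb E_0D/b .
$$

*Proof.* Before calling $a(u)$, the encoder must call the $b$ histories from $u$ up to, but excluding, $a(u)$. These sets are disjoint for distinct checkpoints $u$. This proves the first claim.

If $u$ is not a prefix of $W$, all $b$ calls are extra. Hence
$$
I\le1+D/b+\Gamma(W,\omega),\qquad\Gamma(w,\omega)=\sum_{\text{checkpoints }u\preceq w}\gamma(a(u)),
$$
where $\preceq$ denotes "is a prefix of" and a missing anchor contributes zero. By (1), it suffices to prove
$$
\sum_{w\in S}\mathbb E_0[Q_\omega(w)\Gamma(w,\omega)]\le4\phi_0\Lambda. \tag{8}
$$

Fix a checkpoint $u$ of length $t$ with $t+b<T$, a string $y\in\mathcal V^b$, and a text $w\succeq u$. Let $\mathcal A$ be the event that all edges from $u$ to $uy$ are marked. Put $\pi_i=\rho^i(1-\rho)$ for $0\le i<b$ and $\pi_b=\rho^b$, so that $\sum_i\pi_i=1$.

Suppose $w$ shares exactly the first $i$ of these edges. Under $\mu_0$, different histories have independent variables, and
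$$
\mathbb E_0[Q_\omega(w);\mathcal A]\le V^{-T}\pi_iV^{-(b-i)}.
$$
Indeed, each shared edge contributes $\rho/V$. If $i<b$, the branching history contributes at most $(1-\rho)/V^2$. Every other edge on either path contributes at most $1/V$.

Summing over $w\in S$ that extend $u$ gives at most $V^{-t-b}\sum_i\pi_i\,\phi(uy_{\le i})$. Now let $X$ be uniform on $\mathcal V^T$, and put $\phi_k=\phi(X_{\le k})$. The checkpoints of length $t$ contribute at most
$$
\sum_i\pi_i\,\mathbb E[\phi_{t+i}\,\gamma(X_{\le t+b})] \tag{9}
$$
to the left side of (8).

Let $e_k=\mathbb E[\phi_k\log\phi_k]$, with $e_k=e_T$ for $k>T$. Since $(\phi_k)$ is a martingale, $e_k$ is nondecreasing, and $e_T-e_0=\phi_0\Lambda$. By the definition of $\gamma$ and by (4),
$$
\mathbb E[\phi_{t+b}\,\gamma(X_{\le t+b})]\le e_{t+2b}-e_{t+b},\qquad
\mathbb E\big(\sqrt{\phi_{t+b}}-\sqrt{\phi_{t+i}}\big)^2\le e_{t+b}-e_t .
$$
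Also $\phi_{t+i}\le2\phi_{t+b}+2(\sqrt{\phi_{t+b}}-\sqrt{\phi_{t+i}})^2$ and $\gamma\le1$. Thus (9) is at most $2(e_{t+2b}-e_t)$. Summing over multiples $t$ of $b$ proves (8). ∎

## D Proofs of the Lower Bounds

Now let $(\zeta,r)$ be random, with $r$ uniform. The prior $\mu_0$ does not depend on this pair. Hence the average of $p_0$ is at least $1-\bar\beta$, and the averages of $\mathbb E_0D$ and $\mathbb E_0N$ are at most $\bar D$ and $\bar N$. The average of $z$ is at most one, because the decoding sets are disjoint.

**Proof of Theorem 4.** The event $p_0\ge p/4$ has probability at least $3p/4$. By Markov's inequality, we can therefore fix a pair with
$$
p_0\ge p/4,\qquad z\le4/p,\qquad\mathbb E_0N\le4\bar N/p .
$$
For the second assertion, replace the last condition by $\mathbb E_0D\le4\bar D/p$.

The assumption on $L$ gives $\Lambda=\log(m/z)\ge L/2$. If $s=0$, then $z\ge p/4$ by (3), so also $\Lambda\le L$. By Lemma 4, Lemma 3 applies in the two cases with
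$$
K=16(1+\Delta\bar N)/p\qquad\text{and}\qquad K=17(L+\Delta\bar D)/p,
$$
respectively.

Take $\eta=p/8$ and $\theta=1600\sigma/\Lambda\le\Delta/\log V$. Then $\Pr_0E\ge p/8$. By (3) and Lemma 2(b), $\Pr_\theta E\le2^s(4/p)e^{-2\sigma}$. Since $\operatorname{kl}(q,q')\ge q(\log(q/q')-1)$, Lemma 3 yields
$$
p\sigma/8\le36\,\theta^2K/p .
$$
Thus $K\ge cp^2L^2/\sigma$, which proves both assertions. ∎

**Proof of Theorem 3.** First let $\varepsilon\le10^{-9}$. By (3), both $1-p_0$ and $z-p_0$ are nonnegative. Their sum has average at most $2\varepsilon$. Markov's inequality gives a pair with
$$
1-p_0\le6\varepsilon,\qquad|z-1|\le6\varepsilon,\qquad\mathbb E_0D\le3\bar D .
$$
Then $L/2\le\Lambda\le L$. By Lemma 4, Lemma 3 applies with $K=6L+12\Delta\bar D$.

Take $\eta=6\varepsilon$ and $\theta=3456\varepsilon/\Lambda$. By (3) and Lemma 2(a),
$$
p_\theta\le(1+6\varepsilon)(1-54\varepsilon)\le1-48\varepsilon .
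$$
Thus $\Pr_0E^c\le12\varepsilon$ and $\Pr_\theta E^c\ge48\varepsilon$. Inequality (4) and Lemma 3 give
$$
12\varepsilon=\big(\sqrt{48\varepsilon}-\sqrt{12\varepsilon}\big)^2\le\operatorname{kl}(\Pr\nolimits_0E,\Pr\nolimits_\theta E)\le8\theta^2K .
$$
Consequently,
$$
6L+12\Delta\bar D\ge3\cdot10^{-8}\,L^2/\varepsilon .
$$
Since $6L\le6\cdot10^{-9}L^2/\varepsilon$, the claim follows.

Now let $10^{-9}<\varepsilon\le1/2$ and $L\ge C\log V/\Delta$. Theorem 4 with $p=1/2$ gives $L+\Delta\bar D\ge cL^2$. For large $C$, the term $L$ is absorbed. Since $1/\varepsilon\le10^9$, the claim follows after decreasing $c$.

Theorems 1 and 2 give the matching upper bound. ∎

## E Proof of Theorem 5

For the lower bound, apply Theorem 4 with $p=3/4$. Then $\sigma\le7s$, so its hypothesis holds when the constant in the range of $s$ is small enough. In that range $L^2/s$ is large enough to absorb the additive term $1$.

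For the upper bound, put $\ell=\lceil\log_2(2L/s)\rceil$. If $s<64\ell$, pad the payload with $L$ seed bits and use GRAFT with error $1/4$. This takes $O(L^2/\Delta)=O(L^2\ell/(\Delta s))$ calls.

Otherwise, set
$$
k=\lfloor(L+s)/\ell\rfloor,\qquad t=\lfloor s/(64\ell)\rfloor\ge1 .
$$
Then $k\ell\ge L+s/2$, $2t\le k$, and $k/t\le128\cdot2^\ell$. Among words of $k$ symbols of $\ell$ bits, a Hamming ball of radius $2t$ has size at most
$$
\Big(\frac{ek2^\ell}{2t}\Big)^{2t}\le(64e\cdot4^\ell)^{2t}\le2^{s/2}.
$$
Greedy selection therefore gives $2^L$ codewords at pairwise distance at least $2t+1$.

Encode the payload with this code and pad the codeword with $k\ell\le L+s$ seed bits. Embed the $k$ padded symbols in consecutive stretches of text. For each symbol, use GRAFT with an independent key and error $\varepsilon'=t/(4k)$.

For every fixed payload, the padded symbols are independent and uniform. Theorem 1, applied to each stretch, gives exact preservation conditionally on the keys.

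The continuation model for each stretch is regular and independent of that stretch's key. By Theorem 2, the expected number of symbol errors is at most $t/4$. Markov's inequality bounds the probability that nearest-codeword decoding fails by $1/4$.

Since $1/\varepsilon'\le512\cdot2^\ell$, the text has length $O(k\ell/\Delta)=O(L/\Delta)$. The expected number of extra calls is
$$
O\Big(\frac{k\ell^2}{\Delta\varepsilon'}\Big)=O\Big(\frac{L^2}{\Delta t}\Big)=O\Big(\frac{L^2\ell}{\Delta s}\Big).
$$
The bound $N\le T+D$ completes the proof. ∎
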